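# Faster Convergence Rates for Two PRP Conjugate Gradient Algorithms in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Duan, Liu, Wang, Cui and Sheng proved the global convergence of two modified PRP algorithms. This paper gives rates for both that go beyond the usual exponents. For the first algorithm, we assume a bounded level set in $\mathbb R^n$, $n\ge2$, and smoothness of order $r>1$. Under any weak Wolfe–Powell steps, only $O(\varepsilon^{-p(n,r)})$ iterates have gradient norm at least $\varepsilon$. The exponent is explicit, and it is less than 2 exactly when $r>\max\{2,n-1\}$. With a Lipschitz Hessian it is 1 for $n=2$ and $3/2$ for $n=3$. For the parameter values used by Yuan et al., worst-case examples show that it is exact for all $n\ge2$ and $r>1$. The second algorithm treats solvable Lipschitz monotone equations. If the initial trial step is small enough, or a standard variant of the line search is used, we prove that $\liminf k^\theta\|q_k\|=0$ for some $\theta>1/2$. The supremum of the valid exponents is $1/2+(1+o(1))(\ln n)/n$ as $n\to\infty$.

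## Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method computes
$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$
where $d_k$ combines $g_k=g(x_k)$ with $d_{k-1}$. Write $f_k=f(x_k)$. The weak Wolfe–Powell (WWP) line search accepts any $\alpha_k>0$ with
$$f_{k+1}\le f_k+\delta_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\delta_2g_k^Td_k,\tag{3}$$
where $0<\delta_1<1/2$ and $\delta_1<\delta_2<1$.

The PRP method [2, 3] can fail on nonconvex functions [4]. Yuan et al. [1] modified it and proved that $\|g_k\|\to0$ when the level set is bounded and $g$ is Lipschitz continuous. The standard iteration bound for gradient-related methods is $O(\varepsilon^{-2})$ [5], and restarted conjugate gradient methods attain the same order [6]. Hölder gradients are treated in [7]. Gratton, Sim and Toint [8] sharpened $O(\varepsilon^{-2})$ to $o(\varepsilon^{-2})$ and asked whether specific methods admit further refinements.

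We determine the worst-case exponent of the method of [1] for every dimension $n\ge2$ and every order of smoothness $r>1$. One ingredient is Yomdin's estimate for near-critical values [9]. Together with the usual lower bound on the step length, it gives the exponent $1+(n-1)/(r-1)$ for $r\ge2$. WWP steps do better. The second condition in Eq (3) allows a short step only where the Hessian is large, and we show that a large Hessian and a small gradient rarely occur together. This gains a full dimension when $r\ge3$, and it produces separate laws for $n=2,3$ when $2<r<3$.

Our bounds count iterations, and their constants depend on $n$. They do not assert optimal query complexity, for which different algorithms have been developed in fixed dimension [10, 11].

Section 2 recalls the first algorithm, Section 3 proves the upper bound, and Section 4 gives matching examples. Sections 5–7 treat nonlinear equations. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the iteration index and of the scales under consideration, and $A\asymp B$ if also $B\lesssim A$.

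## Algorithm for unconstrained optimization

Put $s_{k-1}=x_k-x_{k-1}$, $y_{k-1}=g_k-g_{k-1}$ and
$$\tilde y_{k-1}=y_{k-1}+\frac{\max\{2(f_{k-1}-f_k)+(g_k+g_{k-1})^Ts_{k-1},0\}}{\|s_{k-1}\|^2}s_{k-1}.$$
For $u_1,u_2>0$, the direction of [1] is given by $d_1=-g_1$ and
$$\beta_k=\frac{\min\left\{|g_k^T\tilde y_{k-1}|,\ u_1\left(\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^Tg_{k-1}|\right)\right\}}{u_2\|d_{k-1}\|\|y_{k-1}\|+\|g_{k-1}\|^2},\tag{4}$$
$$d_k=-g_k+\beta_k\left(d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}g_k\right).\tag{5}$$

**Algorithm 2.1** ([1], with tolerance zero)

**Step 0:** Choose $x_1$ and set $k=1$.

**Step 1:** Stop if $g_k=0$. Otherwise compute $d_k$.

**Step 2:** Choose $\alpha_k$ satisfying Eq (3), apply Eq (2), increase $k$ and return to Step 1.

Lemmas 0.1 and 0.3 of [1] give the sufficient descent and trust region properties
$$g_k^Td_k=-\|g_k\|^2,\qquad\|g_k\|\le\|d_k\|\le N\|g_k\|,\qquad N=1+4u_1/u_2.\tag{6}$$
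Our upper bounds use no other property of $d_k$.

## Global convergence analysis

Write $r=m+\nu$, where $m\ge1$ is an integer and $0<\nu\le1$. A function is *$r$-smooth* on a set if its derivatives of orders $0,\dots,m$ are bounded there and those of order $m$ are $\nu$-Hölder. Its *$r$-norm* is the largest of these bounds and Hölder constants.

**Assumption 3.1**

1. $n\ge2$, and $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.
2. $f$ is $r$-smooth on the $\delta_0$-neighborhood of $\Omega$ for some $r>1$ and $\delta_0>0$.

The case $r=2$ is the hypothesis of [1], and $r=3$ means a Lipschitz Hessian. Define
$$p(n,r)=\begin{cases}\dfrac r{r-1},&1<r\le2,\\[2mm]\dfrac2{r-1},&n=2,\ 2<r<3,\\[2mm]2-\dfrac{(r-2)^2}{r-1},&n=3,\ 2<r<3,\\[2mm]\min\left\{2,\ 1+\dfrac{n-2}{r-1}\right\},&\text{otherwise.}\end{cases}\tag{7}$$

Assumption 3.1 is in force throughout this section. By Eqs (3) and (6), the iterates stay in $\Omega$ and
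$$f_k-f_{k+1}\ge\frac{\delta_1}N\|g_k\|\|s_k\|,\qquad\|g_{k+1}-g_k\|\ge\frac{1-\delta_2}N\|g_k\|.\tag{8}$$

For small $\varepsilon$, let
$$K=\{k:\varepsilon\le\|g_k\|<2\varepsilon\},\qquad h=\varepsilon^{1/(r-1)}.$$
Divide $\mathbb R^n$ into a grid of cubes of side $h$. Call a cube *active* if it contains some $x_k$ with $k\in K$. There are $O(h^{-n})$ active cubes.

We use the following result of Yomdin [9]. If $P$ is a polynomial of degree at most $m$, $D$ is a cube of side $h$ and $\eta>0$, then $\{P(x):x\in D,\ \|\nabla P(x)\|\le\eta\}$ is covered by $C(n,m)$ intervals of length $\eta h$.

**Lemma 3.1** Let $D$ be active. If $\|s_k\|\ge\ell$ for all $k\in K$ with $x_k\in D$, then there are $O(1+h/\ell)$ such indices.

**Proof** The Taylor polynomial $P$ of degree $m$ at the center of $D$ satisfies $|f-P|\lesssim\varepsilon h$ and $\|g-\nabla P\|\lesssim\varepsilon$ on $D$. By Yomdin's result, the values $f_k$ in question lie in $O(1)$ intervals of length $O(\varepsilon h)$. By Eq (8), any two of them differ by at least $\delta_1\varepsilon\ell/N$. ∎

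For $r>2$, let $\mu=\min\{r-2,1\}$, so that the Hessian is $\mu$-Hölder near $\Omega$. Let $\Lambda_D$ be the largest value of any $|\partial_i\partial_jf|$ on the cube of side $3h$ concentric with $D$.

**Lemma 3.2** If $r>2$, then
$$\sum_{D\text{ active}}\Lambda_D^{1/\mu}\lesssim h^{1-n}.\tag{9}$$

**Proof** Fix a large constant $C_0\ge2$. The cubes with $\Lambda_D\le C_0h^\mu$ contribute $O(h\cdot h^{-n})$.

Let $D$ be any other active cube, with center $c$. By the choice of $C_0$, there are $i,j$ with $|\partial_j\partial_if|\ge\Lambda_D/2$ throughout the concentric cube of side $10nh$. Since $\varepsilon\le h^{1+\mu}$,
$$|\partial_if(c)|\le2\varepsilon+n\Lambda_Dh\le(n+1)\Lambda_Dh.$$
Let $\varphi$ be the restriction of $\partial_if$ to the line through $c$ parallel to the $j$th axis. Then $\varphi$ has a zero $\zeta$ within $2(n+1)h$ of $c$, and $|\varphi'(\zeta)|\ge\Lambda_D/2$. Assign this zero to $D$. Each zero is assigned to $O(1)$ cubes, and only $O(h^{1-n})$ pairs of an index $i$ and a line occur.

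Fix such a pair, and let $\zeta_1<\dots<\zeta_J$ be its assigned zeros. For $l<J$ we have
$$|\varphi'(\zeta_l)|^{1/\mu}\lesssim\zeta_{l+1}-\zeta_l.$$
If the gap is less than $\delta_0/4$, this follows from Rolle's theorem and the Hölder bound. Otherwise it follows from the boundedness of the Hessian. The zeros lie in an interval of bounded length, so $\sum_{l\le J}|\varphi'(\zeta_l)|^{1/\mu}\lesssim1$. Summing over the pairs gives Eq (9). ∎

**Theorem 3.1** Suppose that Assumption 3.1 holds. Every run of Algorithm 2.1 satisfies
$$\#\{k:\|g_k\|\ge\varepsilon\}\le C\varepsilon^{-p(n,r)},\qquad0<\varepsilon\le1.\tag{10}$$
The constant depends only on $n,r,\delta_0$, the diameter of $\Omega$, the $r$-norm of $f$ and the parameters of the algorithm. In particular, an infinite run has $\|g_k\|\to0$ and $\min_{j\le k}\|g_j\|=O(k^{-1/p(n,r)})$.

**Proof** If $r\le2$, Eq (8) gives $\|s_k\|\gtrsim\|g_k\|^{1/(r-1)}$, and hence $\sum\|g_k\|^{r/(r-1)}\lesssim1$. This is the familiar telescoping argument [5, 7].

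If $r>2$, the same argument gives $\sum\|g_k\|^2\lesssim1$. This settles the cases where $p(n,r)=2$, and it bounds the number of gradients above any fixed size. By dyadic summation, it remains to prove $|K|\lesssim\varepsilon^{-p(n,r)}$ for small $\varepsilon$.

For $k\in K$ and $x_k\in D$, the second inequality in Eq (8) gives
$$\|s_k\|\gtrsim\min\{h,\varepsilon/\Lambda_D\}.\tag{11}$$
By Lemma 3.1, $D$ accounts for $O(1+h\Lambda_D/\varepsilon)$ indices.

*Case $r\ge3$.* Here $\mu=1$ and $\varepsilon\le h^2$, so Eq (9) yields
$$|K|\lesssim h^{-n}+h^{2-n}/\varepsilon\lesssim\varepsilon^{-1-(n-2)/(r-1)}.$$

*Case $n=2$, $2<r<3$.* Now $\varepsilon=h^{1+\mu}$, so $h\Lambda_D/\varepsilon\le1+\Lambda_D^{1/\mu}/h$. Eq (9) yields $|K|\lesssim h^{-2}$.

*Case $n=3$, $2<r<3$.* Put $\lambda=h^{\mu^2}\ge h^\mu$. By Eqs (8) and (11), each step with $k\in K$ from a cube with $\Lambda_D\le\lambda$ lowers $f$ by $\gtrsim\varepsilon^2/\lambda$. There are $O(\lambda/\varepsilon^2)$ such steps. The number of remaining steps is
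$$\lesssim\frac h\varepsilon\sum_{\Lambda_D>\lambda}\Lambda_D\lesssim\frac h\varepsilon\lambda^{1-1/\mu}h^{-2}=\frac\lambda{\varepsilon^2}.$$
Since $\lambda=\varepsilon^{(r-2)^2/(r-1)}$, the proof is complete. ∎

Thus every $C^\infty$ function with a bounded level set satisfies $\sum\|g_k\|^{1+\eta}<\infty$ for all $\eta>0$, whereas the argument of [1] gives $\sum\|g_k\|^2<\infty$. No convexity or Łojasiewicz inequality is needed.

## Worst-case examples for optimization

The examples descend along a fractal arc, an idea due to Whitney [12]. A second length scale supplies the curvature that makes short WWP steps admissible. We use two classical results.

* **Assouad [13].** For $1<\sigma<d$ there is an arc $\gamma:[0,1]\to\mathbb R^d$ with $\|\gamma(t)-\gamma(t')\|\asymp|t-t'|^{1/\sigma}$. We call it a $\sigma$-arc, and we call a unit segment a $1$-arc. A subarc with endpoints at distance $\delta\ge h$ has diameter $\asymp\delta$, and its packing and covering numbers at scale $h$ are $\asymp(\delta/h)^\sigma$.
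* **Whitney extension [14, Chapter VI].** Let $F$ be smooth near a compact set $X$, with derivatives of orders $0,\dots,m$ bounded by $C$ on $X$. Suppose that for $0\le j\le m$, the Taylor expansion of $D^jF$ of degree $m-j$ has error at most $C\delta^{r-j}$ between any two points of $X$ at distance $\delta$. Then some function on $\mathbb R^n$ with $r$-norm $O(C)$ has the same derivatives of orders $0,\dots,m$ on $X$.

Call a smooth unit-speed curve $\Gamma$ *$h$-regular* if
$$\|\Gamma^{(j)}\|\lesssim h^{1-j}\ \text{ for each }j\ge1,\qquad\|\Gamma(t)-\Gamma(t')\|\gtrsim\min\{|t-t'|,h\}.$$
A parallel orthonormal normal frame $E_i$ gives tube coordinates $(t,v)\mapsto\Gamma(t)+\sum v_iE_i(t)$. Rescaling to $h=1$ shows that this map is a diffeomorphism onto its image for $\|v\|\le\kappa_0h$, with $\kappa_0$ independent of $h$. The $j$th derivatives of the map and its inverse are $O(h^{1-j})$. Its Jacobian has orthogonal columns of lengths $1+O(\|v\|/h),1,\dots,1$.

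**Lemma 4.1** Let the endpoints of an arc be at least $10h$ apart. The arc has successive points $c_0,c_1,\dots$, starting at one endpoint and stopping within $h$ of the other, with consecutive distances $h$ and all other distances greater than $h$. Some $h$-regular curve passes within $h/10$ of these points, at parameters spaced between $h/2$ and $h$ apart.

**Proof** Let $c_{i+1}$ be the last point of the arc in the closed ball of radius $h$ about $c_i$. Stop when this ball contains the final endpoint. The distance properties follow.

Parametrize the polygon $c_0c_1\cdots$ by arc length. Two adjacent unit tangents have a sum of norm greater than 1, so both have component greater than $1/2$ along their bisector. Points on nonadjacent edges are the means of independent random endpoints $Y,Z$ of those edges. Their squared distance is therefore
$$\mathbb E\|Y-Z\|^2-\operatorname{Var}Y-\operatorname{Var}Z\ge h^2/2.$$

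Extend the end edges and convolve with a smooth probability kernel of fixed shape supported in $[-h/10,h/10]$. The resulting curve $\Gamma$ is within $h/10$ of the polygon, has speed in $[1/2,1]$, and satisfies the derivative bounds. If $|t-t'|\le0.8h$, at most two adjacent edges are involved, so $\|\Gamma(t)-\Gamma(t')\|\ge|t-t'|/2$. Otherwise the polygon points are at least $0.4h$ apart, so $\|\Gamma(t)-\Gamma(t')\|\ge0.2h$. Now reparametrize by arc length. ∎

**Theorem 4.1** Let $n\ge2$, $r>1$ and $p'<p(n,r)$. Take $u_1=1$, $u_2=2$, $\delta_1=0.2$ and $\delta_2=0.8$, as in the experiments of [1]. There is a ball $B$ such that, for every small $\varepsilon$, there are $f$, $x_1$ and a run of Algorithm 2.1 with the following properties:

1. $\Omega\subset B$, and the $r$-norm of $f$ on $2B$ is bounded independently of $\varepsilon$.
2. $\|g_k\|\ge\varepsilon/2$ for all $k\le\varepsilon^{-p'}$.

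Hence the exponent in Theorem 3.1 cannot be lowered.

**Proof** Let $h=\varepsilon^{1/(r-1)}$ and choose $H,\sigma,\tau$ from the table, where $x^-$ denotes a fixed number slightly less than $x$.

| Case | $H$ | $\sigma$ | $\tau$ |
|---|---|---|---|
| $r\le2$, or $n=2$ and $r<3$ | $h$ | $\min\{r,2\}^-$ | $1$ |
| $n=3$ and $2<r<3$ | $h^{r-2}$ | $3^-$ | $2^-$ |
| $n=2$ and $r\ge3$ | $1/100$ | $1$ | $1$ |
| all other cases | $1/100$ | $1$ | $\min\{n-1,r\}^-$ |

Put $J=H^{-\sigma}(H/h)^\tau$. Substitution gives, in every case,
$$\tau\le r,\qquad h^rJ\lesssim1,\qquad(h/H)^{r-2}\le1,\qquad\varepsilon^{p'}J(H/h)^{r-2}\to\infty.\tag{12}$$

*Step 1: two curves.* Apply Lemma 4.1 at scale $H$ to a $\sigma$-arc in $\mathbb R^n$. We obtain an $H$-regular curve $\Gamma_1$ of length $L_1\asymp H^{1-\sigma}$ in a fixed ball. Two of its points at distance at most $\delta$, where $\delta\ge H$, bound a subarc of length $\lesssim H(\delta/H)^\sigma$. Write its tube coordinates as $(x',z)\in\mathbb R^{n-1}\times\mathbb R$, where the first component of $x'$ is arc length.

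Fix a small $\kappa>0$. We construct an $h$-regular curve $\Gamma_2$ in $x'$-space, within $\kappa H$ of the axis segment $[H,L_1-H]\times\{0\}$. If $\tau=1$, take the segment itself.

If $\tau>1$, then $h/H\to0$. Take a subarc of a $\tau$-arc in $\mathbb R^{n-1}$ whose endpoints realize the diameter, and scale it to diameter $\kappa H/2$. Place copies along the axis segment, with endpoints on the axis, alternating with straight pieces of length $\kappa H/2$. Each copy lies between the hyperplanes normal to the axis at its endpoints. Hence two points of this path at distance $\delta\le H$ bound a subpath made of $O(1)$ pieces of diameter $O(\delta)$. Let $\Gamma_2$ be given by Lemma 4.1. Its points $c_i$ form an $h$-separated $O(h)$-net of the path.

In either case, $\Gamma_2$ has length $L_2\asymp hJ$. Two of its points at distance at most $\delta$ bound a subarc of length $\lesssim h(\delta/h)^\tau$ if $h\le\delta\le H$, and of length $\lesssim h(H/h)^\tau\delta/H$ if $\delta\ge H$.

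Let $(t,v)$ be tube coordinates for $\Gamma_2$, with $v$ absent if $n=2$. Then $(t,v,z)$, with $\|v\|,|z|\le\kappa h$, are coordinates on a thin tube in $\mathbb R^n$. Their Jacobian is within $O(\kappa)$ of an orthogonal matrix. The vector $\nabla z$ has length 1 and is orthogonal to the gradient of every function of $(t,v)$.

*Step 2: the function.* Let $\lambda=MH^{r-2}$, where $M$ is a large constant chosen in Step 3. On the thin tube put
$$f=F+G,\qquad F=\varepsilon\left(-t+\frac{8\|v\|^2}{\kappa h}\right),\qquad G=\frac\lambda2z^2.$$
Let $X$ be the set where $h\le t\le L_2-h$ and $\|v\|,|z|\le\kappa h/2$.

For a small constant $c$, we have $\|D^jF\|\lesssim h^{r-j}$ for $1\le j\le m+1$ on the $ch$-neighborhood of $X$. Also $|F|\lesssim h^rJ\lesssim1$. Taylor's theorem gives Whitney's conditions at distances $\delta\le ch$. For points of $X$ at a larger distance $\delta$, Step 1 gives
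$$|F(x)-F(\bar x)|\lesssim\begin{cases}h^r(\delta/h)^\tau,&ch\le\delta\le H,\\h^r(H/h)^\tau(\delta/H)^\sigma,&H\le\delta\lesssim1.\end{cases}$$
By Eq (12), these power functions are $O(\delta^r)$ at the ends of their ranges, and therefore throughout. Every other term in the Taylor error of $D^jF$ has size $O(h^{r-i}\delta^{i-j})$ with $\max\{j,1\}\le i\le m$, which is $O(\delta^{r-j})$. Thus $F$ satisfies Whitney's conditions uniformly in $\varepsilon$.

So does $G$, because $\|D^jG\|\lesssim H^{r-j}$ for $0\le j\le m+1$ on the $cH$-neighborhood of $X$. Extend $f$ from $X$. Then add a fixed smooth coercive function that vanishes on a ball containing all the sets $X$. This gives property 1.

*Step 3: the run.* At $x_k\in X$ write
$$g_k=a_k+b_ke_k,\qquad a_k=\nabla F(x_k),\quad b_k=\lambda z(x_k),\quad e_k=\nabla z(x_k).$$
Then $a_k\perp e_k$, and $A_k=\|a_k\|$ lies in $[\varepsilon/2,10\varepsilon]$. In this step, $o(1)$ refers to $M\to\infty$ and is uniform in $k$ and $\varepsilon$. By Eq (12), $\varepsilon/\lambda\le h/M$. Over a step of length $O(\varepsilon/\lambda)$, therefore, $\nabla F$ changes by $o(\varepsilon)$ and $\nabla z$ changes by $o(1)$.

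Start at $t=L_2/2$, $v=0$ and $b_1=A_1$. We maintain inductively that the steps have length $O(\varepsilon/\lambda)$, that $|b_k|=(1+o(1))A_k$, and that the signs of $b_k$ alternate. Thus $\|g_k\|^2=(2+o(1))A_k^2$, and $\|y_{k-1}\|=(2+o(1))A_k$ for $k\ge2$. By Eqs (4) and (5),
$$\|d_k+g_k\|\le\frac{u_1\|g_k\|^2}{u_2\|y_{k-1}\|}=\left(\tfrac12+o(1)\right)A_k.\tag{13}$$
For $k=1$ the left side is zero.

Define $\xi$ by $e_k^Td_k=-(1-\xi)b_k$. Since $d_k+g_k\perp g_k$, we have
$$a_k^Td_k=-(1+\xi+o(1))A_k^2,\qquad\|d_k+g_k\|^2\ge(2+o(1))\xi^2A_k^2.$$
Eq (13) now gives $|\xi|\le0.36$. Choose
$$\alpha_k=\frac{A_k+|b_k|}{\lambda(1-\xi)|b_k|}\in[1/\lambda,4/\lambda].$$
Then $b_{k+1}=-\operatorname{sign}(b_k)A_k+o(\varepsilon)$. This error comes from the current step alone, so errors do not accumulate and the induction continues. For large $M$,
$$f_k-f_{k+1}=\alpha_k(1+\xi+o(1))A_k^2>0.2\,\alpha_k\|g_k\|^2,$$
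$$g_{k+1}^Td_k=(-2\xi+o(1))A_k^2>-0.8\,\|g_k\|^2.$$
Hence $\alpha_k$ is a WWP step.

It remains to keep the run in $X$. We have $|z|=O(h/M)$, and each step changes $t$ and $v$ by $O(\varepsilon/\lambda)$. Suppose that $\|v\|\ge\kappa h/4$. Then $a_k$ makes an angle less than $20^\circ$ with $\nabla\|v\|$. By Eq (13), the projection of $d_k$ on $e_k^\perp$ has norm $\asymp\varepsilon$ and makes an angle less than $31^\circ$ with $-a_k$. So the step decreases $\|v\|$ when $M$ is large.

The run can therefore leave $X$ only through its ends. This takes $\gtrsim L_2\lambda/\varepsilon\asymp J(H/h)^{r-2}$ steps, and Eq (12) gives property 2. ∎

## Algorithm for nonlinear equations

We now consider $q(x)=0$, where $q:\mathbb R^n\to\mathbb R^n$ is monotone:
$$(q(x)-q(y))^T(x-y)\ge0\quad\text{for all }x,y.$$
Write $q_k=q(x_k)$. The direction is given by Eqs (4) and (5), with $q$ in place of $g$ and with $\tilde y_{k-1}=y_{k-1}=q_k-q_{k-1}$. Eq (6) remains valid [1, Lemma 0.4].

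With $w_k=x_k+\alpha_kd_k$ and $\sigma>0$, we consider two line search tests:
$$-q(w_k)^Td_k\ge\sigma\alpha_k\|q(w_k)\|\|d_k\|^2,\tag{14}$$
$$-q(w_k)^Td_k\ge\sigma\alpha_k\|d_k\|^2.\tag{15}$$
The first [15] is used in [1]. The second is the standard alternative [16].

**Algorithm 5.1**

**Step 0:** Choose $x_1$, $\gamma>0$ and $\rho\in(0,1)$, and set $k=1$.

**Step 1:** Stop if $q_k=0$. Otherwise compute $d_k$ and the largest $\alpha_k\in\{\gamma,\gamma\rho,\gamma\rho^2,\dots\}$ that passes the chosen test.

**Step 2:** Put $p_k=q(w_k)$ and stop if $p_k=0$. Otherwise take the projection step of Solodov and Svaiter [17],
$$x_{k+1}=x_k-\lambda_kp_k,\qquad\lambda_k=p_k^T(x_k-w_k)/\|p_k\|^2.$$
Increase $k$ and return to Step 1.

Theorem 0.2 of [1] states that $\liminf\|q_k\|=0$. Under the assumption below, the usual analysis gives $\sum\|q_k\|^2<\infty$, and hence $\liminf k^{1/2}\|q_k\|=0$. For the related proximal point iteration, the exponent $1/2$ is optimal in infinite dimension [18], and also in the plane if the operator may depend on the number of steps [19]. Anchoring gives the rate $O(1/k)$, but with a different iteration [20]. We show that, on a fixed problem in $\mathbb R^n$, Algorithm 5.1 itself beats the exponent $1/2$ infinitely often.

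## Convergence analysis

**Assumption 6.1**

1. $q$ is monotone, has a zero, and is Lipschitz continuous with constant $E$.
2. Either Eq (15) is used, or Eq (14) is used with $\gamma EN^2<1$.

This assumption is in force throughout the section. We consider an infinite run and translate so that $q(0)=0$. Constants may depend on the problem and on $x_1$.

**Lemma 6.1** The sequences $x_k$ and $w_k$ are bounded, $\lambda_k\asymp1$, and $\|x_k-w_k\|\asymp\|p_k\|\asymp\|q_k\|$.

**Proof** We have $\lambda_k>0$, $p_k^Tw_k\ge0$ and
$$\|x_k\|^2-\|x_{k+1}\|^2=2\lambda_kp_k^Tw_k+\lambda_k^2\|p_k\|^2.\tag{16}$$
So the iterates, directions and trial points are bounded. Eq (6) gives
$$-q(x_k+\alpha d_k)^Td_k\ge(1-\alpha EN^2)\|q_k\|^2.$$
Either test therefore accepts every $\alpha$ below a fixed constant, and $\alpha_k\asymp1$. In both cases of Assumption 6.1 it follows that $-p_k^Td_k\gtrsim\|q_k\|^2$. Lipschitz continuity gives $\|p_k\|\lesssim\|q_k\|$, and the claims follow. ∎

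Put $t_1=0$ and $t_{k+1}=t_k+\lambda_k$. For $t_k\le t<t_{k+1}$ define
$$p(t)=p_k,\quad w(t)=w_k,\quad x(t)=x_k-(t-t_k)p_k,\quad e(t)=x(t)-w(t).$$
Then $x$ is continuous and $x'=-p$. Lemma 6.1 and Eq (16) give
$$\|e\|\lesssim\|p\|,\qquad p^Te=(t_{k+1}-t)\|p_k\|^2\ge0,\qquad\int_0^\infty(p^Tw+\|p\|^2)\,dt\lesssim1.\tag{17}$$

As in the theory of monotone flows [21], we compare the path with its time shifts. Write $\Delta_\tau x(t)=x(t+\tau)-x(t)$, and similarly for $p,w,e$. Monotonicity gives $\Delta_\tau p^T\Delta_\tau w\ge0$, so almost everywhere
$$\frac12\frac d{dt}\|\Delta_\tau x\|^2\le-\Delta_\tau p^T\Delta_\tau e\lesssim\|p(t)\|^2+\|p(t+\tau)\|^2.\tag{18}$$
Since $x$ is bounded, $\|\Delta_\tau x\|^2$ has total variation $O(1)$ on $[0,\infty)$, uniformly in $\tau\ge0$.

Let $Q(T)=\int_T^{2T}\|p\|^2dt$. For a fixed $M>1$, call $T$ *balanced* if $Q(T/2)$ and $Q(2T)$ are both at most $MQ(T)$. The constants in the next two lemmas may depend on $M$.

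**Lemma 6.2** There is $\kappa>0$ with the following property. For large balanced $T$, put
$$h=\kappa\sqrt T,\qquad u=\Delta_hx,\qquad Q=Q(T),\qquad I=[0.6T,3.5T].$$
Then $\|u\|\lesssim\sqrt Q$ on $I$. Moreover, for a constant $c_1>0$, we have $\|u\|\ge c_1\sqrt Q$ on a set $A\subset[0.6T,3T]$ of measure at least $c_1T$.

**Proof** Take $\kappa\le1$. For $0\le\tau\le h$, the Cauchy–Schwarz inequality gives
$$\int_{T/2}^{3T}\|\Delta_\tau x\|^2dt\lesssim h^2Q.\tag{19}$$
Hence $\|u\|^2\lesssim Q$ somewhere in $[0.5T,0.6T]$. Integrating Eq (18) extends this bound to $I$.

Choose $0\le\phi\le1$ supported in $[0.7T,3T]$, equal to 1 on $[0.8T,2.5T]$, with $|\phi'|\le10/T$. Multiply the first inequality in Eq (18) by $\phi$ and integrate by parts. By Eq (19),
$$\int\phi\,\Delta_\tau p^T\Delta_\tau e\,dt\le C\kappa^2Q.$$
Expand the product. By Eq (17), both diagonal terms are nonnegative and $\int\phi\,p^Te\,dt\ge cQ$. Therefore
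$$cQ\le C\kappa^2Q+\int\big[\phi(t)p(t+\tau)+\phi(t-\tau)p(t-\tau)\big]^Te(t)\,dt,$$
with $c$ and $C$ independent of $\kappa$. Replacing $\phi(t-\tau)$ by $\phi(t)$ costs $O(hQ/T)$. Averaging over $\tau\in[0,h]$ gives
$$cQ\le C(\kappa^2+h/T)Q-\frac1h\int\phi(t)\,[u(t)+u(t-h)]^Te(t)\,dt.$$
Fix $\kappa$ small. For large $T$, the Cauchy–Schwarz inequality yields $\int_{0.6T}^{3T}\|u\|^2dt\gtrsim h^2Q\asymp TQ$. Together with the upper bound, this proves the lemma. ∎

The next lemma shows that these chords cannot concentrate near one line.

**Lemma 6.3** There is $\eta>0$ with the following property. In the setting of Lemma 6.2, if $QT^{1/3}$ is large enough, then for every unit vector $v$ the set
$$B=\{t\in I:\operatorname{dist}(u(t),\mathbb Rv)\ge\eta\sqrt Q\}$$
has measure at least $\eta T$.

**Proof** Let $\eta\le c_1/4$, and suppose that $|B|<\eta T$. Put $L=T^{2/3}$ and
$$V(t,s)=\max_{0\le\xi\le L}|u(t+\xi)^Tu(s+\xi)-u(t)^Tu(s)|.$$
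By polarization, $t\mapsto u(t)^Tu(t+\tau)$ is a combination of four squared distances between time shifts of $x$. It therefore has total variation $O(1)$. Integrating first with $s-t$ fixed gives $\iint_{I\times I}V\lesssim LT$.

Choose $t\in A\setminus B$ with $\int_IV(t,s)\,ds\lesssim L$. Since $x$ is bounded, $\|\int_0^Lu(t+\xi)\,d\xi\|\lesssim h$. So there is $\xi\in[0,L]$ with $|v^Tu(t+\xi)|\lesssim T^{-1/6}$.

The set of $s\in A$ with $s\notin B$ and $s+\xi\notin B$ has measure at least $c_1T/2$. Choose such an $s$ with $V(t,s)\lesssim T^{-1/3}$. Splitting the vectors along $v$ and $v^\perp$, we obtain
$$(c_1^2-2\eta^2)Q\le|u(t)^Tu(s)|\le|u(t+\xi)^Tu(s+\xi)|+V(t,s)\le C\big(\eta Q+T^{-1/6}\sqrt Q+T^{-1/3}\big),$$
where $C$ does not depend on $\eta$. This is impossible if $\eta$ is small and $QT^{1/3}$ is large. ∎

**Theorem 6.1** Suppose that Assumption 6.1 holds. Let $m=\lfloor n/2\rfloor$, and let $0<a<1/3$ satisfy $a(1+a)^m<1-a$. Then Algorithm 5.1 either finds a zero of $q$ in finitely many steps or satisfies
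$$\liminf_{k\to\infty}k^{(1+a)/2}\|q_k\|=0.\tag{20}$$

**Proof** Suppose that Eq (20) fails for an infinite run. By Lemma 6.1, $Q(T)\gtrsim T^{-a}$ for large $T$. We construct $2m+2>n$ linearly independent vectors.

*Step 1: scales.* Given a large integer $j_0$, maximize $Q(2^j)M^{-|j-j_0|}$ over $j\in\mathbb Z$. A maximizer exists because $Q$ is bounded. For this $j$, the time $2^j$ is balanced and $M^{|j-j_0|}\lesssim2^{aj_0}$. Hence
$$|j-j_0|\le aj_0/\log_2M+O(1).$$
Choose $b>1+a$ with $ab^m<1-a$, and then fix $M$ large. Apply the selection to $j_0=\lfloor b^iJ\rfloor$ for $0\le i\le m$. We obtain balanced times $T_0<\dots<T_m$ such that, as $J\to\infty$,
$$T_i^{1+a}/T_l\to0,\qquad T_l^a/T_i^{1-a}\to0\qquad(i<l).\tag{21}$$
Let $Q_i,h_i,u_i,I_i$ be the corresponding objects of Lemma 6.2. Since $a<1/3$, Lemma 6.3 applies at each scale.

*Step 2: orthogonality.* Let $y=w(s)$ for any $s$. Monotonicity gives
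$$p(t)^Ty\le p(t)^Tw(t)+C\|p(s)\|.$$
The right side is nonnegative, so it bounds the positive part of $p(t)^Ty$. The integral of $p(t)^Ty$ over any interval is $O(1)$, because $x'=-p$. Eq (17) therefore gives
$$\int_{T/2}^{4T}|p(t)^Ty|\,dt\lesssim1+T\|p(s)\|.$$
Consequently,
$$\frac1{T_i}\int_{I_i}|u_i(t)^Tw(s)|\,dt\lesssim T_i^{-1/2}+T_i^{1/2}\|p(s)\|.\tag{22}$$

*Step 3: vectors.* For $i=m,m-1,\dots,0$, we select two times $t\in I_i$. To each we attach the vector $w(t+h_i)-w(t)$. We require
$$\|p(t)\|+\|p(t+h_i)\|\lesssim\sqrt{Q_i/T_i}.$$
For every vector $v_l$ already selected at a scale $l>i$, we also require
$$|u_i(t)^Tv_l|\lesssim T_i^{-1/2}+\sqrt{T_iQ_l/T_l}.$$
By Markov's inequality and Eq (22), these requirements exclude a set of measure less than $\eta T_i$, provided the implied constants are large enough. Lemma 6.3 then lets us choose the first time with $\|u_i(t)\|\ge\eta\sqrt{Q_i}$. It lets us choose the second with its chord at distance at least $\eta\sqrt{Q_i}$ from the line spanned by the first chord.

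Each attached vector equals its chord $u_i(t)$ up to $O(\sqrt{Q_i/T_i})$. So the two vectors at scale $i$ have norm $\asymp\sqrt{Q_i}$, and their angle is bounded away from $0$ and $\pi$. For vectors at scales $i<l$,
$$\frac{|v_i^Tv_l|}{\|v_i\|\|v_l\|}\lesssim\frac1{\sqrt{T_iQ_iQ_l}}+\sqrt{\frac{T_i}{Q_iT_l}}+\frac1{\sqrt{T_i}}.$$
This tends to zero by Eq (21) and the lower bound on $Q$. For large $J$, the Gram matrix of the $2m+2$ normalized vectors is therefore positive definite. This is impossible in $\mathbb R^n$. ∎

For $n\le5$, the theorem allows every exponent below $2/3$.

## Worst-case examples for nonlinear equations

Slow rotations are the standard hard instances for monotone methods [18, 19]. We nest infinitely many of them in finitely many planes.

**Theorem 7.1** Let $n\ge2$ and $m=\lfloor n/2\rfloor$. For any parameters of Algorithm 5.1 and either test, there are a continuously differentiable $q$ satisfying Assumption 6.1 and a starting point such that
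$$\|q_k\|\gtrsim k^{-(m+1)^{1+1/m}/(2m)}\qquad(k\ge1).\tag{23}$$

**Proof** Choose smooth nondecreasing functions $A$ and $B$ on $[0,\infty)$. Let $A$ vanish on $[0,1]$, have positive derivative on $(1,4)$, and be constant on $[4,\infty)$. Let $B$ vanish on $[0,2]$ and equal 1 on $[3,\infty)$. Define
$$\Phi(z)=\big(A(|z|)/|z|+\mathrm iB(|z|)\big)z,\qquad z\in\mathbb C=\mathbb R^2.$$
In the polar frame at radius $s$, the symmetric part of $D\Phi$ has diagonal entries $A'$ and $A/s$, and off-diagonal entry $sB'/2$. After multiplying $A$ by a large constant, $\Phi$ is therefore monotone. Its derivative is bounded.

For $b>1$, put $R_j=\exp(-b^j)$ and $\omega_j=R_{j+m}/R_j$. On the $l$th of $m$ orthogonal planes, define
$$q^l(z)=\eta\sum_{j\ge1,\ j\equiv l\ (\mathrm{mod}\ m)}\omega_jR_{j+m}\Phi(z/R_{j+m}).$$
If $n$ is odd, let the last component of $q$ be zero. Since $\sum\omega_j<\infty$, the map $q$ is monotone and $C^1$, with $q(0)=0$ and $E=O(\eta)$.

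Start with $z=1$ in each plane. Fix a plane $l$, and let $z_k,w_k^l,d_k^l$ be the components of $x_k,w_k,d_k$ in it. Since $\|x_{k+1}-x_k\|\le\|x_k-w_k\|\le\gamma N\|q_k\|$, both $q_{k+1}$ and $p_k$ equal $q_k+O(E\|q_k\|)$. Eq (4) then gives $\beta_k=O(E)$. For small enough $\eta$, Assumption 6.1 holds and
$$\lambda_k\le2\gamma N,\qquad|d_k^l|\le2|q^l(z_k)|+\tfrac14|d_{k-1}^l|,\tag{24}$$
where $d_0=0$. After decreasing $\eta$ again, induction gives
$$|d_k^l|\le4E|z_k|,\qquad|w_k^l-z_k|\le|z_k|/10,\qquad|z_{k+1}-z_k|\le|z_k|/10.$$
Fix this $\eta$. Since $q^l$ vanishes only at 0, the run is infinite.

Let $j\equiv l\pmod m$ be large. For $|z|\ge R_j/5$, the tangential component gives $|q^l(z)|\gtrsim\omega_jR_j$. For $R_j/5\le|z|\le R_j$, the terms with index less than $j$ vanish, so
$$|q^l(z)|\lesssim\omega_jR_j,\qquad q^l(z)^Tz\lesssim\omega_j^2R_j^2.$$

Before $|z_k|$ first falls below $R_j/4$, it spends some number $\ell$ of consecutive steps in $[R_j/4,R_j/2]$, starting from at least $0.45R_j$. Over these steps, Eq (24) gives $\sum|d_k^l|\lesssim\ell\omega_jR_j+R_j$. Each of them satisfies
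$$|z_k|^2-|z_{k+1}|^2\le2\lambda_kq^l(w_k^l)^Tz_k\lesssim\omega_j^2R_j^2+\omega_jR_j|d_k^l|.$$
Summing gives $1\lesssim\ell\omega_j^2+\omega_j$, so $\ell\gtrsim\omega_j^{-2}$. Hence, for a constant $c>0$ and all large $j$,
$$\|q_k\|\gtrsim\omega_jR_j\quad\text{whenever }k\le c\,\omega_j^{-2}.\tag{25}$$

Now take $b=(m+1)^{1/m}$, so that $\omega_j=R_j^m$. For $c\,\omega_{j-1}^{-2}<k\le c\,\omega_j^{-2}$, Eq (25) gives
$$\|q_k\|\gtrsim R_{j-1}^{b(m+1)}\gtrsim k^{-b(m+1)/(2m)}.$$
This proves Eq (23). ∎

**Corollary 7.1** Let $\theta_n$ be the supremum of the $\theta$ such that $\liminf k^\theta\|q_k\|=0$ for every infinite run in $\mathbb R^n$ under Assumption 6.1. Then
$$\theta_n=\frac12+(1+o(1))\frac{\ln n}n\qquad(n\to\infty).$$

**Proof** The positive root of $a(1+a)^m=1-a$ is $(1+o(1))(\ln m)/m$. Also $(m+1)^{1+1/m}/m=1+(1+o(1))(\ln m)/m$. Apply Theorems 6.1 and 7.1. ∎

Taking $b$ large in Eq (25) also shows that the lower limit in Eq (20) cannot be replaced by a limit, for any exponent above $1/2$ and any $n\ge2$.

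## Conclusion

(i) For an $r$-smooth function with a bounded level set in $\mathbb R^n$, $n\ge2$, the first algorithm of [1] has only $O(\varepsilon^{-p(n,r)})$ iterates with gradient norm at least $\varepsilon$. This holds for all its parameters and all WWP steps. It improves the bound $o(\varepsilon^{-2})$ by a power of $\varepsilon$ whenever $r>\max\{2,n-1\}$. For the parameters used in [1], the exponent is exact in the worst case over functions and WWP steps.

(ii) Under Assumption 6.1, the conclusion $\liminf\|q_k\|=0$ for the second algorithm is strengthened to a rate along a subsequence with exponent above $1/2$. The best possible gain in the exponent is asymptotic to $(\ln n)/n$. The test Eq (14) with $\gamma EN^2\ge1$ is not covered.
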